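# Sharp Generalization Bounds for Infinite Task Learning in RKHSs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite Task Learning fits a continuum of tasks from $n$ samples, replacing an integral over the tasks by an $m$-point quadrature rule. With ridge parameter $\lambda$, the available bound on its generalization gap has order $1/\sqrt{\lambda n}+\log(m)/(\sqrt\lambda\,m)$. We determine the exact worst-case order of the gap. If the kernel on the hyperparameters has smoothness $s\ge2$, this order is
$$\frac1{\lambda n}+\frac1{\lambda^{1/4}\sqrt n}+\frac1{\lambda^{1/r}m^2}$$
whenever this quantity and $\lambda$ are small. Here $r=s$ in quantile regression and $r=\min(s,3)$ in cost-sensitive classification. Gauss–Legendre quadrature attains this order, and no rule with nonnegative weights summing to one improves any of the three terms. We also settle the case $s<2$. The last term can be replaced by $m^{-2}\log^4(e/\lambda)$ in quantile regression with a Gaussian kernel, and by $m^{-2}$ in the one-sided bound with a Laplace kernel.

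## 1 INTRODUCTION

Many losses come in one-parameter families, and the user often needs predictions for the whole family. The parameter may be (i) a probability level, as in Quantile Regression (QR; Koenker and Bassett, 1978), or (ii) the relative price of two kinds of error, as in Cost-Sensitive Classification (CSC). Takeuchi et al. (2013) solved a continuum of such tasks with affine models. Brault et al. (2019) introduced a nonparametric method, Infinite Task Learning (ITL). It minimizes a loss integrated over the parameter in a vector-valued Reproducing Kernel Hilbert Space (RKHS).

In computations the integral becomes a sum over $m$ nodes, and the solution has $nm$ coefficients. It therefore matters how small $m$ can be. For QR and CSC with Sobol nodes, Brault et al. bound the true risk of the solution $h^*$ in terms of its sampled empirical risk:
$$R(h^*)\le\widetilde R_{\mathcal S}(h^*)+\mathcal O_{\mathbf P}\Big(\frac1{\sqrt{\lambda n}}\Big)+\mathcal O\Big(\frac{\log m}{\sqrt\lambda\,m}\Big).\tag{1}$$

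Their argument uses uniform stability (Bousquet and Elisseeff, 2002), whose theory is now sharp. A $\beta$-stable algorithm with loss at most $L$ has gap $\mathcal O(\beta t+L\sqrt{t/n})$ with probability $1-e^{-t}$ (Nguyen-Cung and Nguyen, 2026), and this is optimal in general (Dewasurendra, 2026). In ITL, however, $L$ has order $\lambda^{-1/2}$, so this bound leaves (1) unchanged. The localization method of Sridharan et al. (2008) does better in $n$, and we use it below. None of these results concerns $m$. Related work on operator-valued kernels treats optimization (Laforgue et al., 2020; Lambert et al., 2022) or finitely many outputs (El Ahmad et al., 2023). We know of no improvement of the last term of (1), and of no lower bound for ITL.

The factor $\lambda^{-1/2}$ in that term is the radius of a ball containing $h^*$. It also appears when one rescales worst-case discretization bounds for a smoothness class, such as those studied by Temlyakov (2018). We use the additional fact that $h^*$ has a small loss, which limits the number and the sharpness of the kinks of the integrand. Our *contributions* are the following.

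- We bound the quadrature error relative to the loss. This gives generalization and excess risk bounds that improve both terms of (1). For smooth kernels both terms improve even if the Sobol nodes are kept.
- We prove matching lower bounds in $n$, $m$ and $\lambda$, for every smoothness and every rule. They separate the two tasks: smoothness beyond order three helps in QR and does not help in CSC.
- For the Laplace kernel we give a rule whose one-sided error is $\mathcal O(m^{-2})$ uniformly in $\lambda$.

Section 2 recalls the problem. Section 3 describes the estimator and bounds the quadrature error. Section 4 contains the risk bounds, and Section 5 concludes. Complete proofs are in the supplement.

## 2 FROM PARAMETERIZED LOSSES TO THE INTEGRATED RISK

We take the setting in which (1) was analysed: an interval of hyperparameters with the uniform measure, a ridge penalty, and no shape constraint.

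**Notations:** We write $z_+=\max(z,0)$, $z_-=(-z)_+$ and $\omega(\theta)=\theta(1-\theta)$. Integrals in $\theta$ are over $\Theta=[0,1]$ unless stated otherwise, and $\theta$ also denotes the identity function. Let $s=k+\alpha$ with $k\ge0$ an integer and $\alpha\in(0,1]$. Then $\|f\|_s$ is the largest of $\|f\|_\infty,\dots,\|f^{(k)}\|_\infty$ and the $\alpha$-Hölder constant of $f^{(k)}$ on $\Theta$. It is nondecreasing in $s$.

### 2.1 Two families of tasks

Let $\mathcal S=((x_i,y_i))_{i=1}^n$ be independent copies of a pair $(X,Y)\in\mathcal X\times\mathcal Y$.

**Quantile Regression:** Here $\mathcal Y=[-1,1]$ and
$$v(\theta,y,u)=\theta(y-u)_++(1-\theta)(u-y)_+.$$

**Cost-Sensitive Classification:** Here $\mathcal Y=\{-1,1\}$. After mapping the cost parameter affinely onto $[0,1]$,
$$v(\theta,1,u)=\theta(1-u)_+,\qquad v(\theta,-1,u)=(1-\theta)(1+u)_+.$$

Both losses are affine in $\theta$, convex and $1$-Lipschitz in $u$, and satisfy $0\le v\le1+|u|$.

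### 2.2 Integrated risk

A model $h$ assigns to each input $x$ a function $h(x):\Theta\to\mathbb R$. Its loss and its risk are
$$V(y,h(x))=\int v(\theta,y,h(x)(\theta))\,d\theta,\qquad R(h)=\mathbf E\,V(Y,h(X)).$$

## 3 SAMPLING THE TASKS IN RKHSs

### 3.1 Quadrature rules

A *rule* is a probability measure $Q=\sum_{j=1}^mw_j\delta_{\theta_j}$ on $\Theta$, fixed before the data are drawn. We write
$$Q[g]=\sum_jw_jg(\theta_j),\qquad \operatorname{err}(g)=\int g-Q[g].$$
Replacing the integral by $Q$ in $V$ and $R$ defines $\widetilde V$ and $\widetilde R$. The sampled empirical risk is $\widetilde R_{\mathcal S}(h)=\frac1n\sum_i\widetilde V(y_i,h(x_i))$.

The discrepancy of a rule is $D=\sup_{z\in\Theta}|Q([0,z])-z|$. For Sobol nodes with equal weights, $D=\mathcal O(\log(m)/m)$. We call a rule *graded*, with constant $\Gamma$, if
$$|\operatorname{err}(g)|\le\frac\Gamma{m^2}\int\omega|g''|\qquad\text{for all }g\in\mathcal C^2(\Theta).\tag{2}$$
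Gauss–Legendre rules satisfy (2) with an absolute constant (DeVore and Scott, 1984). So does the midpoint rule on the partition $(\sin^2\frac{\pi j}{2m})_{j=0}^m$, as we check in Section S.1.

### 3.2 Hypothesis class

Let $k_{\mathcal X}$ and $k_\Theta$ be measurable scalar kernels with separable RKHSs, both bounded by $1$. Other bounds on the kernels, or on $Y$ in QR, reduce to these by rescaling. Let $\mathcal H_K\cong\mathcal H_{k_{\mathcal X}}\otimes\mathcal H_{k_\Theta}$ be the RKHS of $K=k_{\mathcal X}I_{\mathcal H_{k_\Theta}}$, with norm $\|\cdot\|$. Then
$$|h(x)(\theta)|\le\|h(x)\|_{\mathcal H_{k_\Theta}}\le\|h\|.$$
For $\lambda\in(0,1]$ the ITL estimator is
$$h^*=\operatorname*{arg\,min}_{h\in\mathcal H_K}\ \widetilde R_{\mathcal S}(h)+\tfrac\lambda2\|h\|^2.$$
Comparison with $h=0$ gives $\widetilde R_{\mathcal S}(h^*)\le1$ and $\|h^*\|^2\le2/\lambda$.

We say that $k_\Theta$ has *smoothness* $s>0$, with constant $\kappa$, if
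$$\|f\|_s\le\kappa\|f\|_{\mathcal H_{k_\Theta}}\qquad\text{for all }f\in\mathcal H_{k_\Theta}.$$
A Sobolev kernel of order larger than $s+\frac12$ has smoothness $s$. The Gaussian kernel has every smoothness. Define
$$r=\begin{cases}s&\text{in QR},\\ \min(s,3)&\text{in CSC},\end{cases}\qquad\quad q_r(m,\lambda)=\begin{cases}\lambda^{-1/2}m^{-r}&\text{if }r\le2,\\ \lambda^{-1/r}m^{-2}&\text{if }r\ge2.\end{cases}$$

### 3.3 A relative quadrature bound

**Proposition 3.1 (Quadrature).** *Consider one of the following cases.*

- *(a) QR or CSC, smoothness $s>0$, a graded rule, and $q=q_r(m,\lambda)$.*
- *(b) QR, $k_\Theta(\theta,\theta')=e^{-\gamma(\theta-\theta')^2}$, a graded rule, and $q=m^{-2}\log^4(e/\lambda)$.*
- *(c) QR or CSC, smoothness $s\le2$, any rule, and $q=(\lambda^{-1/(2s)}D)^{\min(s,1)}$.*

*There is a constant $C_0$, depending only on $s,\kappa,\Gamma,\gamma$ as applicable, such that for all $(x,y)$ and all $h$ with $\|h\|^2\le2/\lambda$,*
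$$|V(y,h(x))-\widetilde V(y,h(x))|\le C_0\,q\,\big(1+V(y,h(x))\big).\tag{3}$$

*Sketch of proof.* The integrand is a sum of positive parts $F_+$. Integration by parts bounds its kinks by the concave part of $F$ on $\{F>0\}$. We then interpolate between the loss and the RKHS norm. The pinball loss controls the residual from both sides, so all $s$ derivatives can be used. The hinge loss controls one side, and we use at most three. See Section S.1.

## 4 EXCESS RISK BOUNDS

For $t\ge1$ put
$$\Delta=\frac{111\,t}{\lambda n}+\frac{\sqrt{6t}}{\lambda^{1/4}\sqrt n}.$$

**Proposition 4.1 (Generalization).** *In any case of Proposition 3.1, suppose that $C_0q\le\frac12$. With probability at least $1-3e^{-t}$,*
$$|R(h^*)-\widetilde R_{\mathcal S}(h^*)|\le2\Delta+4C_0q\tag{4}$$
*and*
$$R(h^*)\le\inf_{h\in\mathcal H_K}\Big\{R(h)+\tfrac\lambda2\|h\|^2\Big\}+\frac{216\,t}{\lambda n}+6C_0q.\tag{5}$$

*Sketch of proof.* We localize around the minimizer of $\widetilde R+\frac\lambda2\|\cdot\|^2$ and apply Bernstein's inequality at that point. Inequality (3) then passes from $\widetilde R$ to $R$. See Section S.2.

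The next result concerns the estimator $h^*$ itself and the one-sided gap in (1).

**Proposition 4.2 (Optimality).** *For every $s>0$ there are $c,\lambda_0>0$ with the following property. Take QR or CSC, any $n,m\ge1$, any $\lambda\le\lambda_0$, and any rule with $m$ nodes. Then there are a law of $(X,Y)$, a kernel $k_{\mathcal X}$, and a kernel $k_\Theta$ of smoothness $s$ with $\kappa=1$, such that with probability at least $\frac14$,*
$$R(h^*)-\widetilde R_{\mathcal S}(h^*)\ge c\,\min\Big\{1,\ \frac1{\lambda n}+\frac1{\lambda^{1/4}\sqrt n}+q_r(m,\lambda)\Big\}.\tag{6}$$

*Sketch of proof.* The terms in $n$ come from memorization and from a rare input with a large loss. For the last term, rank-one kernels make $h^*$ equal to a prescribed function. We move the kinks of this function between the nodes and control the sign of the error by averaging. See Section S.3.

Thus, at a fixed confidence level and after truncation at $1$, the right side of (6) is the exact worst-case order of the gap. Graded rules attain it without knowledge of $s$ or $\lambda$.

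A particular kernel can do much better than the worst one of its class. The Laplace kernel has smoothness only $\frac12$, yet it allows a bound with no $\lambda$ in the quadrature term.

**Proposition 4.3 (Laplace kernel).** *Let $k_\Theta(\theta,\theta')=e^{-\gamma|\theta-\theta'|}$, $m\ge2$ and $\tau=(m-1+2/\sqrt3)^{-1}$. Take the nodes $\theta_j=(j-1+1/\sqrt3)\tau$, with weights $w_1=w_m=(1/2+1/\sqrt3)\tau$ and $w_j=\tau$ otherwise. In QR and in CSC, with probability at least $1-3e^{-t}$,*
$$R(h^*)\le\widetilde R_{\mathcal S}(h^*)+\Delta+\frac{\gamma^2+4\gamma}{12\,m^2}.$$

*Sketch of proof.* Each value of $h^*(x)$ is a convex combination of $0$ and its values at the nodes. Jensen's inequality applies, and the rule is exact for the resulting averages because the loss is affine in $\theta$. See Section S.4.

**The number of nodes:** For $\lambda\le\lambda_0$ and graded rules, the gap tends to zero in probability, uniformly over problems of smoothness $s$, if and only if $\lambda n\to\infty$ and $m\lambda^{1/(2r)}\to\infty$. For $s\ge2$ and $\lambda n$ large, the accuracy $1/\sqrt{\lambda n}$ is reached with $m\asymp n^{1/4}$, where (1) asks for about $\sqrt n$ nodes.

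Now let $\lambda=n^{-1/2}$. By (5), the excess risk over any fixed $h\in\mathcal H_K$ is $\mathcal O_{\mathbf P}(n^{-1/2})$ once the quadrature term is $\mathcal O(n^{-1/2})$. The last column gives the order of $m$ at which this happens.

| Setting | Quadrature term | $m$ |
|---|---|---|
| Bound (1), Sobol | $\lambda^{-1/2}m^{-1}\log m$ | $n^{3/4}\log n$ |
| Sobol, $s\ge2$ | $\lambda^{-1/4}m^{-1}\log m$ | $n^{5/8}\log n$ |
| Graded, CSC, $s\ge3$ | $\lambda^{-1/3}m^{-2}$ | $n^{1/3}$ |
| Graded, QR, $s\ge2$ | $\lambda^{-1/s}m^{-2}$ | $n^{1/4+1/(4s)}$ |
| Graded, QR, Gaussian | $m^{-2}\log^4(e/\lambda)$ | $n^{1/4}\log^2n$ |

**Remarks:**

- Relation to Sridharan et al. (2008): the terms in $n$ in (4) and (5) come from their localization idea and Bernstein's inequality. The new parts are the quadrature bounds and the matching lower bound.
- Relation to the hypotheses of (1): Brault et al. assume that $k_\Theta$ is $\mathcal C^1$ with bounded partial derivatives. This implies smoothness $\frac12$, so our results apply. It does not suffice for (1) with constants depending only on those bounds, as Section S.5 shows. With smoothness $1$, case (c) recovers their quadrature term.

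## 5 CONCLUSION

We found the worst-case order of the generalization gap of ITL over each smoothness class, together with rules that attain it. The lower bound chooses the kernel after the rule and $\lambda$. It therefore does not give the exact order for each individual kernel, and we do not claim that the logarithmic factor for the Gaussian kernel is needed. Multidimensional hyperparameters and shape constraints remain to be studied.

# SUPPLEMENTARY MATERIAL

The letters $c,C$ denote positive constants that depend only on $s,\kappa,\Gamma,\gamma$. They may change from line to line.

## S.1 Quadrature error

We first check (2) for the midpoint rule of Section 3.1. On a cell $I$, the error is $\frac12\int_Id(\theta)^2g''(\theta)\,d\theta$, where $d(\theta)$ is the distance from $\theta$ to the nearer end of $I$. Since $\omega^{-1/2}$ is convex,
$$\frac{2d(\theta)}{\sqrt{\omega(\theta)}}\le\int_{\theta-d(\theta)}^{\theta+d(\theta)}\omega^{-1/2}\le\int_I\omega^{-1/2}=\frac\pi m.$$
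Hence (2) holds with $\Gamma=\pi^2/8$.

**Lemma S.1.** *For a graded rule and $F\in\mathcal C^2(\Theta)$,*
$$|\operatorname{err}(F_+)|\le\frac\Gamma{m^2}\Big(F_+(0)+F_+(1)+2\int_{\{F>0\}}\omega\,(F'')_-\Big).$$

*Proof.* Let $\psi\in\mathcal C^2(\mathbb R)$ be convex and zero on $(-\infty,0]$, with $\psi'\le1$. Put $g=\psi\circ F$. Then $0\le g\le F_+$ and
$$g''\ge\psi'(F)F''\ge-\mathbb 1_{\{F>0\}}(F'')_-.$$
Two integrations by parts give $\int\omega g''=g(0)+g(1)-2\int g$. Since $|g''|=g''+2(g'')_-$, inequality (2) bounds $|\operatorname{err}(g)|$ by the stated quantity. Let $\psi$ tend uniformly to the positive part. ∎

The next two lemmas are interpolation inequalities. The first is one-sided, in the spirit of Glaeser (1963). The second is a weighted inequality of Gagliardo–Nirenberg type (Nirenberg, 1959).

**Lemma S.2.** *Let $\alpha\in(0,1]$ and $\|F\|_{2+\alpha}\le A$. For every $\ell\in(0,1]$,*
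$$F_+(0)+F_+(1)+\int_{\{F>0\}}(F'')_-\le\frac4{\ell^2}\int F_++4A\ell^\alpha.$$

*Proof.* The function $F_+$ is $A$-Lipschitz. Averaging over $[0,\ell^2]$ gives $F_+(0)\le\ell^{-2}\int F_++A\ell^2$, and $\ell^2\le\ell^\alpha$. The same bound holds at $1$.

Put $\rho=-F''$ and let $J$ be a connected component of $\{\rho>0\}$. Either $\rho$ vanishes at an end of $J$, or $J=\Theta$. In both cases $\rho\le A|J|^\alpha$ on $J$. Since $F$ is concave on $J$, the set $J\cap\{F>0\}$ is empty or is an interval with ends $a<b$. In the second case $F(a),F(b)\ge0$, and the trapezoid identity gives
$$\int_a^bF\ge\frac12\int_a^b(\theta-a)(b-\theta)\rho(\theta)\,d\theta.$$
So the points at distance at least $\ell$ from both $a$ and $b$ contribute at most $2\ell^{-2}\int_JF_+$ to $\int_a^b\rho$. The other points have measure at most
$$\min(2\ell,|J|)\le(2\ell)^\alpha|J|^{1-\alpha},$$
and contribute at most $2A\ell^\alpha|J|$. Sum over the components. ∎

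For $f\in\mathcal C^2(\Theta)$ define
$$T(f)=|f(0)|+|f(1)|+\int\omega\,(|f'|+|f''|).$$

**Lemma S.3.** *Split $\Theta$ into $M$ equal intervals, and let $N\ge1$. Suppose that on each interval $I$ a polynomial $p_I$ of degree at most $N$ satisfies $|(f-p_I)^{(j)}|\le\varepsilon M^j$ for $j=0,1,2$. Then, with an absolute constant $C$,*
$$T(f)\le CN^4M^2\Big(\int\omega|f|+\varepsilon\Big).$$

*Proof.* The $L^1$ Markov inequality (Hille et al., 1937) states that $\int_I|p'|\le CN^2|I|^{-1}\int_I|p|$ for every polynomial $p$ of degree at most $N$. Hence
$$\sup_I|p|\le M\int_I|p|+\int_I|p'|\le C_1N^2M\int_I|p|.$$
Put $d=(4C_1N^2M)^{-1}$. At distance at least $d$ from the ends of $I$ we have $\omega\ge d/2$. Therefore $\int_I|p|\le2d\sup_I|p|+\frac2d\int_I\omega|p|$. Absorbing the first term gives
$$\int_I|p|\le CN^2M\int_I\omega|p|.$$
Markov's inequality for the polynomial $\omega p$ now yields
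$$\int_I\omega|p'|\le\int_I|(\omega p)'|+\int_I|p|\le CN^2M\int_I\omega|p|.$$
Applying this also to $p'$ and collecting the bounds,
$$\sup_I|p|+\int_I\omega\,(|p'|+|p''|)\le CN^4M^2\int_I\omega|p|.$$
Take $p=p_I$ and sum, using $\sum_I\int_I\omega|p_I|\le\int\omega|f|+\varepsilon$. The remainders $f-p_I$ add at most $4\varepsilon M^2$ to $T(f)$. ∎

*Proof of Proposition 3.1.* Fix $(x,y)$, put $f=h(x)-y$, and write $V,\widetilde V$ for the two losses. Let $F_0=-\theta f$ and $F_1=(1-\theta)f$. The integrand is $(F_0)_++(F_1)_+$ in QR, and one of these two terms in CSC. Let $F$ denote any $F_i$ that occurs in it. Then $\int F_+\le V$. Under smoothness $s$, we also have $\|f\|_s,\|F\|_s\le A:=C\lambda^{-1/2}$. For a graded rule and $f\in\mathcal C^2$, Lemma S.1 gives
$$|V-\widetilde V|\le Cm^{-2}T(f).\tag{7}$$

*Case (a), $s\le2$.* Extend $f$ to the line and mollify at scale $1/m$. This gives $f_m\in\mathcal C^2$ with $\|f-f_m\|_\infty\le CAm^{-s}$ and $T(f_m)\le CAm^{2-s}$. Replacing $f$ by $f_m$ changes each of $V,\widetilde V$ by at most $\|f-f_m\|_\infty$. So (7) gives $|V-\widetilde V|\le CAm^{-s}$.

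*Case (a), $2<r\le3$.* Apply Lemmas S.1 and S.2 with $\alpha=r-2$ and $\ell=\lambda^{1/(2r)}$. Since $A\ell^\alpha\le C\ell^{-2}$, we obtain $|V-\widetilde V|\le Cm^{-2}\lambda^{-1/r}(1+V)$. This completes case (a) for CSC.

*Case (a), QR with $s>3$.* Both $\theta$ and $1-\theta$ are at least $\omega$, so $\int\omega|f|\le V$. Apply Lemma S.3 with $M=\lceil\lambda^{-1/(2s)}\rceil$ and Taylor polynomials of degree $\lceil s\rceil-1$. We may take $\varepsilon=AM^{-s}\le C$. Thus $T(f)\le C\lambda^{-1/s}(1+V)$, and (7) gives (3).

*Case (b).* For $N\ge1$, the reproducing property for derivatives (Zhou, 2008) gives
$$|f^{(N)}(\theta)|^2\le\|h\|^2\,\partial_1^N\partial_2^Nk_\Theta(\theta,\theta)=\|h\|^2\gamma^N\frac{(2N)!}{N!}\le\|h\|^2(4\gamma)^NN!.$$
Take $N=2+\lceil\log(e/\lambda)\rceil$, and let $p$ be the Taylor polynomial of $f$ at $0$ of degree $N-1$. For $j\le2$,
$$\|(f-p)^{(j)}\|_\infty\le\frac{N^2(4\gamma)^{N/2}}{\sqrt{N!}}\|h\|\le Ce^{-N}\lambda^{-1/2}\le C.$$
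Lemma S.3 with $M=1$ gives $T(f)\le CN^4(1+V)$. Conclude by (7).

*Case (c).* The rule $Q$ is the image of the uniform measure under its quantile function, which moves points by at most $D$. For $s\le1$ this gives $|\operatorname{err}(F_+)|\le AD^s$.

For $1<s\le2$, integration by parts gives Koksma's inequality $|\operatorname{err}(F_+)|\le D\int_{\{F>0\}}|F'|$. Put $\ell=\lambda^{1/(2s)}$. If $F(\theta)>0$ and $\ell\le\theta\le1-\ell$, a Taylor expansion in the direction in which $F$ increases shows that
$$\ell|F'(\theta)|\le F_+(\theta+\ell)+F_+(\theta-\ell)+A\ell^s.$$
The remaining points have measure at most $2\ell$, and $|F'|\le A$ there. Hence
$$\int_{\{F>0\}}|F'|\le2\ell^{-1}V+3A\ell^{s-1}\le C\ell^{-1}(1+V).\qquad∎$$

## S.2 Generalization error

Let $\widetilde J=\widetilde R+\frac\lambda2\|\cdot\|^2$, let $\widetilde J_{\mathcal S}$ be its empirical version, and let $h_\lambda$ minimize $\widetilde J$. Then $\widetilde J(h_\lambda)\le\widetilde J(0)\le1$. Put $\Delta_1=108t/(\lambda n)$. The following lemma adapts the localization of Sridharan et al. (2008) to a mixture of losses.

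**Lemma S.4.** *For any rule, with probability at least $1-3e^{-t}$,*
$$\widetilde J(h^*)\le\widetilde J(h_\lambda)+\Delta_1\qquad\text{and}\qquad|\widetilde R(h^*)-\widetilde R_{\mathcal S}(h^*)|\le\Delta.$$

*Proof.* Put $\varepsilon=6\sqrt{t/n}$, $u=3\varepsilon/\lambda$, and
$$Z(h)=(\widetilde R-\widetilde R_{\mathcal S})(h)-(\widetilde R-\widetilde R_{\mathcal S})(h_\lambda),\qquad Z^*=\sup_{\|h-h_\lambda\|\le u}|Z(h)|.$$
Bound $Z^*$ by the $w_j$-average of the corresponding suprema at the single nodes. At each node, the loss is a $1$-Lipschitz function of a linear functional of norm at most $1$. Symmetrization and contraction (Ledoux and Talagrand, 1991) each cost a factor $2$, and give $\mathbf EZ^*\le4u/\sqrt n$. Changing one observation changes $Z^*$ by at most $2u/n$. By McDiarmid's inequality, with probability at least $1-e^{-t}$,
$$Z^*\le\frac{4u}{\sqrt n}+u\sqrt{\frac{2t}n}\le u\varepsilon.$$

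On this event, strong convexity of $\widetilde J$ shows that whenever $\|h-h_\lambda\|=u$,
$$\widetilde J_{\mathcal S}(h)-\widetilde J_{\mathcal S}(h_\lambda)\ge\tfrac\lambda2u^2-u\varepsilon>0.$$
Since $\widetilde J_{\mathcal S}$ is convex, it follows that $\|h^*-h_\lambda\|<u$. Thus $|Z(h^*)|\le u\varepsilon=\Delta_1$. The first claim follows from $\widetilde J(h^*)-\widetilde J(h_\lambda)\le Z(h^*)$.

The variable $\widetilde V(Y,h_\lambda(X))$ lies in $[0,b]$ with $b=3\lambda^{-1/2}$. Its mean is at most $1$, so its variance is at most $b$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|(\widetilde R-\widetilde R_{\mathcal S})(h_\lambda)|\le\sqrt{2bt/n}+bt/n.$$
Adding $\Delta_1$ gives the second claim. ∎

*Proof of Proposition 4.1.* Let $\|h\|^2\le2/\lambda$. Taking expectations in (3) gives $|R(h)-\widetilde R(h)|\le C_0q(1+R(h))$. Since $C_0q\le\frac12$, this implies
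$$|R(h)-\widetilde R(h)|\le2C_0q\,(1+\widetilde R(h)).\tag{8}$$
Work on the event of Lemma S.4. There $\widetilde R(h^*)\le1+\Delta$, so (8) gives $|R(h^*)-\widetilde R(h^*)|\le4C_0q+\Delta$. This proves (4).

We also have $\widetilde R(h^*)\le\widetilde J(h_\lambda)+\Delta_1\le1+\Delta_1$. By (8),
$$R(h^*)\le\widetilde J(h_\lambda)+2\Delta_1+4C_0q.$$
As $R(0)\le1$, the infimum in (5) may be restricted to those $h$ with $R(h)+\frac\lambda2\|h\|^2\le1$. For these,
$$\widetilde J(h_\lambda)\le\widetilde J(h)\le R(h)+\tfrac\lambda2\|h\|^2+2C_0q.$$
This proves (5). ∎

## S.3 Lower bounds

This section proves Proposition 4.2. It suffices to obtain each of the three terms, truncated at $1$, on a separate problem.

Put $\bar\theta=Q[\theta]$. Both losses satisfy $v(1-\theta,-y,-u)=v(\theta,y,u)$. By reflection we may therefore assume $\bar\theta\le\frac12$. All our examples have $Y\equiv1$, for which
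$$v(\theta,1,u)=\theta(1-u)+\nu(\theta)(u-1)_+,$$
with $\nu=1$ in QR and $\nu=\theta$ in CSC. If $\bar\theta<\frac38$, the choice $k_{\mathcal X}=0$ gives $h^*=0$ and a gap of $\frac12-\bar\theta>\frac18$. So assume $\frac38\le\bar\theta\le\frac12$.

### S.3.1 The terms in $n$

Take $k_\Theta\equiv1$, so that predictions do not depend on $\theta$.

**The term $1/(\lambda n)$.** This is the standard memorization example. Let $X$ be uniform on $4n^2$ points and let $k_{\mathcal X}(x,x')=\mathbb 1_{\{x=x'\}}$. With probability at least $\frac78$ the inputs are distinct. The objective then separates over the points. Its minimizer equals $a=\min(1,\bar\theta/(\lambda n))$ on the sample and $0$ elsewhere. The gap is
$$\frac12\Big(1-\frac a{4n}\Big)-\bar\theta(1-a)\ge\frac{3a}8.$$

**The term $\lambda^{-1/4}n^{-1/2}$.** We may assume $\lambda n\ge1$, since otherwise the previous gap is at least a constant. Let $p=\sqrt\lambda\le\frac14$ and $k_{\mathcal X}(x,x')=xx'$ on $[-1,1]$. Let $X=-1$ with probability $p$, and $X=4p$ otherwise. Denote by $\hat p$ the sample frequency of $-1$, and write $h(x)=ax/(4p)$.

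The objective is convex in $a$ and increasing on $[1,\infty)$. On $[0,1]$ it equals
$$\bar\theta\Big[(1-\hat p)(1-a)+\hat p\Big(1+\frac a{4p}\Big)\Big]+\frac{a^2}{32}.$$
If $\hat p\le p$, its derivative there is at most $-\bar\theta/2+1/16<0$. The minimizer is then $a=1$, and the gap is
$$\Big(\frac p2-\bar\theta\hat p\Big)\Big(1+\frac1{4p}\Big)\ge\frac{p-\hat p}{8p}.$$
We have $np\ge\lambda_0^{-1/2}$. For small $\lambda_0$, the Berry–Esseen theorem gives $p-\hat p\ge\frac12\sqrt{p(1-p)/n}$ with probability at least $\frac14$. On this event the gap is at least $c(np)^{-1/2}=c\lambda^{-1/4}n^{-1/2}$.

### S.3.2 Prescribing the estimator

From now on $\mathcal X$ is a single point and $k_{\mathcal X}=1$. The gap is then deterministic and does not depend on $n$. Put $A=\lambda^{-1/2}/8$ and assume $A\ge1$. For a function $b$ on $\Theta$, let $\phi=\frac12+b$ and
$$\sigma(b)=Q\big[\phi\,(\theta-\nu\mathbb 1_{\{\phi>1\}})\big],\qquad E(b)=\operatorname{err}\big(-\theta b+\nu\,(b-\tfrac12)_+\big).$$
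Call $b$ *realizable* if $\|b\|_s\le A$ and $\sigma(b)\ge\frac1{16}$.

**Lemma S.5.** *If $b$ is realizable, some kernel of smoothness $s$ with $\kappa=1$ gives a gap of at least $E(b)$.*

*Proof.* Let $\sigma=\sigma(b)$ and $k_\Theta(\theta,\theta')=(\lambda/\sigma)\phi(\theta)\phi(\theta')$. Its RKHS is $\mathbb R\phi$, and
$$\|\phi\|_{\mathcal H_{k_\Theta}}=\sqrt{\sigma/\lambda}\ge2A\ge\|\phi\|_s.$$
So $\kappa=1$ is valid, and $k_\Theta$ is bounded by $1$. At $h=a\phi$ the objective is $Q[v(\theta,1,a\phi)]+\sigma a^2/2$. Its first term has subgradient $-\sigma$ at $a=1$. Hence $h^*=\phi$, and the gap is $\frac12(\frac12-\bar\theta)+E(b)\ge E(b)$. ∎

Let $G$ be the supremum of $E(b)$ over realizable $b$. It is finite, and $G\ge E(0)=0$. It remains to prove that $G\ge c\min(1,q_r(m,\lambda))$.

If $\|b\|_\infty\le\frac14$ and $\|b\|_s\le A$, then $\sigma(\pm b)\ge\bar\theta/4>\frac1{16}$ and $E(\pm b)=\mp\operatorname{err}(\theta b)$. By scaling, every $b$ with $\|b\|_s<\infty$ satisfies
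$$|\operatorname{err}(\theta b)|\le G\,\max\big(4\|b\|_\infty,\ \|b\|_s/A\big).\tag{9}$$

**Lemma S.6.** *Let $\varphi$ be $\eta$-strongly convex on each of at most $N$ disjoint intervals of total length $L$. Then the integral of $|\varphi|$ over their union is at least $\eta L^3/(54N^2)$.*

*Proof.* On an interval of length $l$ we have
$$\varphi(u)-2\varphi(u+l/3)+\varphi(u+2l/3)\ge\eta l^2/9$$
for $u$ in the first third. Integrating over that third gives $2\int|\varphi|\ge\eta l^3/27$. Sum over the intervals and use $\sum l^3\ge L^3/N^2$. ∎

### S.3.3 The bound $q_s$ for both tasks

Fix a smooth $\beta$ with compact support in $(0,1)$ and range $[0,1]$. Let $\beta_I$ be its affine copy supported in an interval $I$. If $[\frac12,1]$ is split into $M$ equal open intervals, then
$$\Big\|\sum_Iu_I\beta_I\Big\|_s\le C_sM^s\qquad\text{whenever all }u_I\in[0,1].$$

**The case $s\le2$.** We use the classical fooling functions (Bakhvalov, 1959). Take $M=2m$, and let $b$ be the sum of $\beta_I$ over $m$ intervals that contain no node. Then $\operatorname{err}(\theta b)\ge c$. By (9), $G\ge c\min(1,Am^{-s})$.

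**The case $s>2$.** Let $M$ be the largest multiple of $64$ with $C_sM^s\le A$. For small $\lambda_0$ we have $M\asymp\lambda^{-1/(2s)}$. At least $M/2$ of the intervals contain at most $2m/M$ nodes each. Among these, keep the $M/64$ of least $Q$-mass. Their union $U$ has $Q(U)\le\frac1{32}$. All sums below run over the kept intervals.

Every $b=\sum_Iu_I\beta_I$ with $u_I\in[0,1]$ is realizable. Indeed, the function averaged in $\sigma(b)$ equals $\theta/2$ off $U$ and is at least $-3/2$ on $U$. Therefore $\sigma(b)\ge\bar\theta/2-2Q(U)\ge\frac18$.

Put $e_I(u)=E(u\beta_I)$. The supports are disjoint, so $E(b)=\sum_Ie_I(u_I)$. Since $e_I(0)=0$,
$$\sum_I\max_{u\in[0,1]}e_I(u)_+\le G.$$

Fix a smooth probability density $\chi$ supported in $(\frac12,1)$ and positive on $[\frac23,\frac56]$. Let $\bar u$ be its mean. The function $\Psi(z)=\int\chi(u)(uz-\frac12)_+\,du$ is smooth and vanishes for $z\le\frac12$. We have
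$$\sum_I\int\chi e_I=\operatorname{err}(\theta b^\circ),\qquad b^\circ=\sum_I\Big(-\bar u\beta_I+\frac\nu\theta\,\Psi(\beta_I)\Big).$$
Here $\|b^\circ\|_\infty\le2$ and $\|b^\circ\|_s\le CM^s\le CA$. By (9), $|\sum_I\int\chi e_I|\le CG$. The identity $|z|=2z_+-z$ now gives
$$\sum_I\int\chi|e_I|\le CG.\tag{10}$$

Next we bound each term of (10) from below. The derivative of $u\mapsto\int\nu(u\beta_I-\frac12)_+$ is $\int\nu\beta_I\mathbb 1_{\{\beta_I>1/(2u)\}}$, read as a left derivative where necessary. Let $\frac23\le u<u'\le\frac56$. The function $\beta_I$ is $CM$-Lipschitz and has range $[0,1]$. Hence the set
$$\{1/(2u')<\beta_I\le1/(2u)\}$$
has measure at least $c(u'-u)/M$, and $\nu\beta_I\ge\frac14$ on it. The integral part of $e_I$ is thus $(c/M)$-strongly convex on $[\frac23,\frac56]$.

The quadrature part of $e_I$ is piecewise affine, with at most $2m/M$ breakpoints. Lemma S.6 gives $\int\chi|e_I|\ge cM^{-1}(1+2m/M)^{-2}$. Summing over the $M/64$ intervals in (10),
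$$G\ge c\min(1,M^2/m^2)\ge c\min(1,\lambda^{-1/s}m^{-2}).$$
This finishes QR for all $s$, and CSC for $s\le3$.

### S.3.4 Cost-Sensitive Classification with $s>3$

The hinge loss does not charge a large margin. We use this by cutting one narrow dip into a high plateau. In CSC,
$$E(b)=-\operatorname{err}\big(\theta\min(b,\tfrac12)\big),\qquad\sigma(b)=Q\big[\theta\phi\,\mathbb 1_{\{\phi\le1\}}\big].$$

Let $d=2^{-10}$. Among $32$ equal open subintervals of $[\frac12,1]$, choose one, $U=(\theta_0-8d,\theta_0+8d)$, with $Q(U)\le\frac1{32}$. For $k\in\{3,5\}$ let $\zeta_k$ be a fixed smooth function of $\theta-\theta_0$ with values in $[0,1]$. We take it equal to $1$ for $|\theta-\theta_0|\le kd$ and to $0$ for $|\theta-\theta_0|\ge(k+1)d$.

Let $B=c_1A$, and define $\delta$ by $\frac43B\delta^3=\frac1{16}$. For $z,u\in[-d,d]$ put
$$b_{z,u}(\theta)=(1-\zeta_3(\theta))\,B\,\zeta_5(\theta-z)+\zeta_3(\theta)\Big[\tfrac12+B\big((\theta-\theta_0-u)^2-\delta^2\big)\Big].$$
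Choose $c_1$ small, and then $\lambda_0$ small, so that $B\ge1$, $\delta\le d$ and $\|b_{z,u}\|_s\le CB\le A$. The function $b_{z,u}$ is supported in $U$. Where $3d\le|\theta-\theta_0|\le4d$, it is a convex combination of two numbers that are at least $\frac12$. Consequently
$$\min(b_{z,u},\tfrac12)=\Pi(\cdot-z)-H_u,$$
where
$$\Pi=\min(B\zeta_5,\tfrac12),\qquad H_u(\theta)=B\big(\delta^2-(\theta-\theta_0-u)^2\big)_+.$$
Note that $\int H_u=\frac1{16}$. We obtain $E(b_{z,u})=e_1(z)+e_2(u)$, with
$$e_1(z)=-\operatorname{err}(\theta\,\Pi(\cdot-z)),\qquad e_2(u)=\operatorname{err}(\theta H_u).$$

If $e_2(u)\ge0$, then $Q[\theta H_u]\le\frac1{16}$. In that case $b_{z,u}$ is realizable for every $z$, because
$$\sigma(b_{z,u})\ge\tfrac12\big(\bar\theta-Q(U)\big)-Q[\theta H_u]\ge\tfrac7{64}.$$

Now let $\chi$ be a fixed smooth density supported in $[-d,d]$ and positive on $[-d/2,d/2]$. Both $\Pi$ and $H_0$ have $L^1$ norm at most $1$, so $\|\chi*\Pi\|_s$ and $\|\chi*H_0\|_s$ are at most $C$. By (9),
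$$\Big|\int\chi e_1\Big|\le CG,\qquad\Big|\int\chi e_2\Big|\le CG.$$
Choose $z$ with $e_1(z)\ge-CG$. Whenever $e_2(u)\ge0$ we have $e_1(z)+e_2(u)\le G$. Hence $e_2(u)_+\le CG$ for all $u$. As in (10), it follows that $\int\chi|e_2|\le CG$.

The points $u=\theta_j-\theta_0\pm\delta$, $1\le j\le m$, cut $[-d/2,d/2]$ into at most $2m+1$ intervals. On each of them the quantity
$$W=\sum_{j:\,|\theta_j-\theta_0-u|<\delta}w_j\theta_j$$
is constant. Since $\int\theta H_u=(\theta_0+u)/16\ge\frac1{32}$, on such an interval
$$e_2\ge\tfrac1{32}-B\delta^2W,\qquad e_2''=2BW.$$
If $B\delta^2W\le\frac1{64}$, then $e_2\ge\frac1{64}$. Otherwise $e_2''\ge1/(32\delta^2)$. Intervals of one of these two types have total length at least $d/2$. Using Lemma S.6 for the second type,
$$CG\ge\int\chi|e_2|\ge c\min(1,\delta^{-2}m^{-2}).$$
Finally, $\delta^{-2}\asymp B^{2/3}\asymp\lambda^{-1/3}$. This completes the proof of Proposition 4.2. ∎

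## S.4 The Laplace kernel

*Proof of Proposition 4.3.* Let $\Lambda_j$ be the continuous function that equals $1$ at $\theta_j$ and $0$ at the other nodes, is affine between consecutive nodes, and is constant on $[0,\theta_1]$ and $[\theta_m,1]$. Then
$$\int\Lambda_j=w_j,\qquad\int(\theta-\theta_j)\Lambda_j=0.$$
For interior nodes the second identity holds by symmetry. For $j=1$ it reads $-\theta_1^2/2+\tau^2/6=0$, and $j=m$ is symmetric. As the loss is affine in $\theta$,
$$\int\Lambda_j(\theta)\,v(\theta,y,u)\,d\theta=w_j\,v(\theta_j,y,u).\tag{11}$$

By the representer theorem, $f=h^*(x)$ lies in the span of the functions $k_\Theta(\cdot,\theta_j)$. Thus $f''=\gamma^2f$ between consecutive nodes. On the two end intervals, $f$ decays exponentially away from the nearest node. Hence $f=\sum_jf(\theta_j)\psi_j$, where
$$\psi_j(\theta)=\frac{\sinh\big(\gamma(\tau-|\theta-\theta_j|)_+\big)}{\sinh(\gamma\tau)}\qquad\text{on }[\theta_1,\theta_m].$$
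On an end interval, $\psi_j=e^{-\gamma|\theta-\theta_j|}$ for the nearest node, and the other $\psi_j$ vanish. Convexity of $\sinh$ on $[0,\infty)$ gives $0\le\psi_j\le\Lambda_j$. In particular $\psi_0:=1-\sum_{j\ge1}\psi_j\ge0$.

Apply Jensen's inequality with weight $\psi_0$ on the prediction $0$. Since $v\ge0$ and $v(\theta,y,0)\le1$,
$$v(\theta,y,f(\theta))\le\sum_{j=1}^m\Lambda_j(\theta)\,v(\theta,y,f(\theta_j))+\psi_0(\theta).$$
By (11), $V\le\widetilde V+\int\psi_0$. Each inner interval contributes
$$\tau-\tfrac2\gamma\tanh(\gamma\tau/2)\le\gamma^2\tau^3/12$$
to $\int\psi_0$. Each end interval contributes at most $\gamma\theta_1^2/2=\gamma\tau^2/6$. As $\tau\le1/m$, we get
$$R(h^*)\le\widetilde R(h^*)+\frac{\gamma^2+4\gamma}{12m^2}$$
for every sample. Lemma S.4 concludes. ∎

## S.5 A remark on $\mathcal C^1$ kernels

If the first partial derivatives of $k_\Theta$ are bounded by $L$, then
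$$\|k_\Theta(\cdot,\theta)-k_\Theta(\cdot,\theta')\|_{\mathcal H_{k_\Theta}}^2\le2L|\theta-\theta'|.$$
So $k_\Theta$ has smoothness $\frac12$. The following example shows that this hypothesis does not give (1) with constants depending only on $L$ and on the bounds for the kernels and $Y$.

Let $m$ be a large power of $2$. The first $m$ one-dimensional Sobol points are multiples of $1/(2m)$, and their mean $\bar\theta$ is at least $\frac14$. Take a single input, $k_{\mathcal X}=1$, $Y\equiv1$, $\lambda=1/(4m)$, and
$$k_\Theta(\theta,\theta')=\frac{\phi(\theta)\phi(\theta')}m,\qquad\phi(\theta)=\frac{2+\cos(4\pi m\theta)}3.$$
The partial derivatives of this kernel are bounded by $4\pi/3$, and $\phi=1$ at every node. At $h=a\phi$ the objective is $v(\bar\theta,1,a)+a^2/8$, which is minimized at $a=1$. Hence, for every $n$,
$$\widetilde R_{\mathcal S}(h^*)=0,\qquad R(h^*)=\int\theta(1-\phi)=\frac16.$$
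Yet both remainder terms in (1) tend to zero when $m\to\infty$ and $n/m\to\infty$.
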